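# Safety of Automated Market Makers is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker (AMM) trades the tokens of its liquidity providers at rates computed by a *swap rate function*. We call this function *safe* if no sequence of transactions leaves the providers worse off at all token prices. We study safety in the model of Bartoletti, Chiang and Lluch-Lafuente, where amounts are real numbers and transactions have no execution cost. We prove that safety is undecidable. This holds already for a single two-token AMM whose swap rate is a rational function of bounded degree that is output-bounded, strictly monotonic, homogeneous, and arbitrarily close to the constant product. Moreover, no algorithm separates the safe functions of this kind from those that let a sufficiently funded trader take almost all the reserves. In contrast, an unsafe continuous swap rate function can be attacked with two swaps if it is additive, and with three if it is reversible. For continuous semialgebraic functions, this determines exactly which combinations of the five axioms of the model make safety decidable.

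## 1. Introduction

Automated Market Makers (AMMs) are smart contracts that hold reserves of crypto-tokens and trade them with anyone. Liquidity providers *deposit* tokens in return for shares, which they can later *redeem*. Traders *swap* one token for another, at a rate that the contract computes from its reserves and from the input amount.

Providers accept the risk that market prices move against them. They do not expect a trader to take part of their reserves while giving nothing in return. For the constant product rule, this is excluded because swaps never decrease the product of the reserves. Once a design includes state-dependent fees or rebates, such an argument may be unavailable, and one must consider arbitrarily long sequences of transactions.

Bartoletti, Chiang and Lluch-Lafuente [BCL22] gave an operational model of AMMs that takes the swap rate function as a parameter. One of their aims was to delimit the designs that behave well. They identified five axioms on this function (output-boundedness, strict monotonicity, additivity, reversibility and homogeneity), and derived good behaviour from them. Trading fees, however, break both additivity and reversibility [DBL26]. This leaves a basic question: given a swap rate function, can one tell whether it protects the providers?

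We show that in general one cannot. The functions that we construct use only the four arithmetic operations, with no loops, no branches, and no storage besides the reserves. Since they are homogeneous, the only state that affects their rates, up to scaling, is one real number: the ratio of the reserves.

### 1.1. Contributions

All our results concern the model of [BCL22], with real amounts and continuous swap rate functions.

1. We define safety in Section 2. In Section 3 we show that an unsafe function admits an attack with at most three swaps if it is reversible, and with two swaps if it is additive (Theorems 3.1 and 3.2).

2. Our main result is Theorem 4.1. From a counter machine and an input, it computes a rational swap rate function that satisfies the other three axioms and is as close as desired to the constant product. If the machine does not halt, the function is safe. If it halts, a trader with enough capital can make both reserves arbitrarily small.

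3. For continuous semialgebraic functions, we deduce that a set of axioms from [BCL22] makes safety decidable *if and only if* it includes additivity or reversibility (Theorem 4.2).

4. We show that bounded attack search, first-order axioms and semialgebraic invariants are each incomplete for safety (Corollary 4.3). We also show that the value of arbitrage with unboundedly many moves and unrestricted capital cannot be approximated (Corollary 4.4).

5. The core of the proof is a simulation of counter machines by a single bivariate polynomial (Theorem 5.3). It also shows that the validity of cyclic inequalities $\sum_j F(u_j,u_{j+1})\ge 0$, for all lengths, is undecidable (Corollary 5.4).

Complete proofs are in the appendices.

### 1.2. Related Work

Most of the theory of AMMs concerns constant function market makers, whose trades are governed by a given invariant [AC20, BF22]. The works [FPW24] and [AD26] derive an invariant from axioms on trades, and Lee [Lee23] shows in an abstract setting that absence of arbitrage amounts to the existence of an increasing invariant. These results describe the structure of well-behaved markets. We ask instead whether a given formula defines one. Our Theorems 3.1 and 3.2 are close in spirit to this line of work, but they account for deposits and redeems, and they bound the length of attacks.

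On the verification side, the model of [BCL22] has been mechanised in Lean, first without fees [PB24] and then for the constant product with a fixed fee [DBL26]. The latter work proves that this swap rate is output-bounded and strictly monotonic, and that splitting a swap strictly harms the trader. Our hard instances have all three properties. General frameworks for reasoning about extractable value appear in [BDKJ23, BMZ26]. For arbitrary contract code, undecidability is to be expected. We know of no earlier undecidability result for a single AMM with a closed-form swap rate.

In dynamical systems, exact reachability is undecidable for some classes of one-dimensional piecewise maps [KPS08]. It is PSPACE-complete for machines with one integer register and polynomial updates [FGH13]. Exact simulations do not suffice for us, because a trader can leave the intended orbit at an arbitrarily small cost. Indeed, small perturbations tend to destroy such simulations [AB01]. Recent undecidability results for polynomial vector fields [Kor26, SLL26] use several state variables; the first restarts a register machine repeatedly, and the second encodes halting in the sign of a maximal average reward. The work [DKN21] proves that nonnegativity for all sizes is undecidable for cyclically invariant polynomials given by traces of matrix products. Corollary 5.4 concerns sums of one scalar polynomial.

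Our reduction borrows three ideas. Storing counters in exponents of primes goes back to Minsky [Min67]. Letting a wrong guess corrupt a register forever is used, for instance, in [JK20]. Balancing a penalty that vanishes on intended configurations against a much smaller reward resembles the proof of Hatami and Norine [HN11] for graph densities.

## 2. A formal model of AMMs and their safety

### 2.1. AMM basics

We recall the part of [BCL22] that we need. A state $\Gamma$ consists of users' wallets and AMMs. Transactions on one AMM do not alter the others, so we fix an AMM $\{r_0:\tau_0,\ r_1:\tau_1\}$ with reserves $r_0,r_1>0$. Its shares are called *minted tokens*, and their supply is $S>0$.

**Transactions.** A first deposit creates the AMM, with any positive reserves. Afterwards:

- a *deposit* multiplies $r_0,r_1,S$ by a common factor $a>1$;
- a *redeem* multiplies them by a common factor $0<a<1$;
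- a *swap* of $x\ge0$ units of $\tau_0$ returns $y=x\cdot SX(x,r_0,r_1)$ units of $\tau_1$, provided that $y<r_1$. The reserves become $(r_0+x,\ r_1-y)$. Swaps of $\tau_1$ are symmetric, and use $SX(x,r_1,r_0)$.

The differences are charged or credited to the sender's wallet, which must remain nonnegative. Initial wallets may hold any amounts of $\tau_0$ and $\tau_1$.

**Redeem rates and gain.** One minted token is a claim on $RX^i=r_i/S$ units of $\tau_i$, for $i=0,1$. These are the *redeem rates*. Given external prices $P_0,P_1>0$, the minted token is worth $RX^0P_0+RX^1P_1$. The *gain* of a user is the change in the value of her wallet. The gains of all users sum to zero [BCL22, Lemma 4.5].

### 2.2. The swap rate function

A *swap rate function* is a continuous function $SX(x,r_0,r_1)\ge0$, defined for $x\ge0$, $r_0>0$, $r_1\ge0$. Its *internal exchange rate* is $X(r_0,r_1)=SX(0,r_0,r_1)$.

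**Definition 2.1 (Axioms, after [BCL22, Section 5]).** Let $r_0,r_1$ range over positive reals, and write $\alpha=SX(x,r_0,r_1)$. The function $SX$ is:

- *output-bounded* if $\alpha x<r_1$;
- *strictly monotonic* if it is strictly decreasing in $x$ and $r_0$, and strictly increasing in $r_1$;
- *homogeneous* if $SX(ax,ar_0,ar_1)=\alpha$ for all $a>0$;
- *reversible* if $\alpha\cdot SX(\alpha x,\ r_1-\alpha x,\ r_0+x)=1$ whenever $\alpha x<r_1$;
- *additive* if, whenever $\alpha x\le r_1$ and $x'\ge 0$,
$$(x+x')\,SX(x+x',r_0,r_1)=\alpha x+x'\,SX(x',\ r_0+x,\ r_1-\alpha x).\tag{1}$$

We say that $SX$ *penalises splitting* if (1) holds with $>$ in place of $=$ for $x,x'>0$.

A function is *semialgebraic* if its graph is defined by a first-order formula over the ordered field of reals, with rational coefficients. Algorithms receive such a formula as input. We repeatedly use Tarski's theorem that the truth of first-order sentences over the reals is decidable [Tar51].

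### 2.3. Safety

Ordinary swaps raise one redeem rate and lower the other, so their effect on providers depends on prices. We want to exclude sequences that make the minted token cheaper at *all* prices.

**Definition 2.2 (Safety).** A *leak* is a sequence of transactions, enabled in a reachable state containing the AMM, whose overall effect increases neither redeem rate and strictly decreases at least one. A swap rate function is *safe* if it has no leak.

**Example 2.3.** The function $SX=(r_1+1)/(r_0+1+x)$ is the constant product with one virtual unit of each token. It is additive, reversible and strictly monotonic. Let the reserves be $(2,14)$, and let $\mathsf A$ and $\mathsf B$ each hold half of the minted tokens. User $\mathsf A$ swaps $2:\tau_0$, redeems her half, and swaps $3:\tau_1$:
$$(2,14)\ \to\ (4,8)\ \to\ (2,4)\ \to\ (7/8,\,7).$$
The claim of $\mathsf B$ has fallen from $(1,7)$ to $(7/8,7)$, so the function is unsafe. ⋄

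To reason about leaks, we abstract from wallets. A *move* is a triple $(t,t',\gamma)$ such that some swap, at some reserves, changes $\ln(r_0/r_1)$ from $t$ to $t'$ and multiplies $r_0r_1$ by $e^\gamma$. A *chain* is a sequence of moves $(t_{j-1},t_j,\gamma_j)$ for $1\le j\le m$. Its *weight* is $\sum_j\gamma_j$.

**Lemma 2.4 (Leaks and chains).**

(a) There is a leak with $m$ swaps if and only if some chain of $m$ moves has weight $\gamma<0$ and satisfies $|t_m-t_0|\le-\gamma$.

(b) From any reserves, any ratio $r_0/r_1$ can be reached by one swap.

(c) Given $m$ and a semialgebraic $SX$, it is decidable whether there is a leak with $m$ swaps.

By (c), the unsafe semialgebraic functions are recursively enumerable.

## 3. Decidable classes of swap rate functions

Each of the two axioms that fail in the presence of fees forces attacks to be short. Under reversibility, a cycle that loses money can be run backwards, so every cycle must break even. It is then enough to test triangles.

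**Theorem 3.1 (Reversible swap rates).** If $SX$ is reversible and unsafe, then it has a leak with at most three swaps.

Under additivity, each swap is determined by the internal exchange rates along its path. These rates must be compared across all scales, since deposits and redeems let the attacker resize the AMM.

**Theorem 3.2 (Additive swap rates).** An additive $SX$ is safe if and only if
$$X(ar_0,ar_1)\cdot X(r_1,r_0)\le1\qquad\text{for all }a,r_0,r_1>0.\tag{2}$$
If (2) fails, then there is a leak with two swaps.

In Example 2.3, condition (2) fails because $X(2,14)\cdot X(7,1)=5/4$.

## 4. Undecidability of safety

A *counter machine* $M$ has two counters over $\mathbb N$ and finitely many control states, including an initial state $q_0$ and a final state $q_f$. Each transition is labelled by an operation $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$, with $i\in\{1,2\}$. A decrement is blocked when counter $i$ is zero, and a zero test is blocked when it is positive. The machine *halts* on $c\in\mathbb N^2$ if some run from $(q_0,c)$ reaches $q_f$. There is a machine whose set of halting inputs is $\Sigma^0_1$-complete [Min67].

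**Theorem 4.1 (Main theorem).** Given a counter machine $M$, an input $c$ and a rational $0<\varepsilon\le10^{-3}$, one can compute a swap rate function $SX\in\mathbb Q(x,r_0,r_1)$, of degree bounded in terms of $M$ alone, with the following properties.

(a) $SX$ is output-bounded, strictly monotonic and homogeneous, and it penalises splitting. It is within a factor $1\pm2\varepsilon$ of the constant product rate $r_1/(r_0+x)$.

(b) If $M$ does not halt on $c$, then $SX$ is safe. Moreover, no sequence of transactions that starts with $r_0=r_1$ decreases $RX^0\cdot RX^1$.

(c) If $M$ halts on $c$, then for any initial reserves there is a finite wallet whose owner can make both reserves arbitrarily small, using only swaps.

Fix $\varepsilon$, and let $d_0$ be the degree bound for a machine with a $\Sigma^0_1$-complete halting set. Let $\mathcal R$ be the class of swap rate functions in $\mathbb Q(x,r_0,r_1)$ of degree at most $d_0$ that satisfy (a). Together with Section 3, the theorem settles all 32 combinations of the axioms.

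**Theorem 4.2 (Dichotomy).** Safety is $\Pi^0_1$-complete on $\mathcal R$. For any set of axioms from Definition 2.1, safety of the semialgebraic swap rate functions satisfying them is decidable if and only if the set contains additivity or reversibility.

Three natural ways to analyse a design are to search for short attacks, to check axioms like those above, and to exhibit an invariant. Here an *invariant* is a function $I(r_0,r_1)$ that is homogeneous of degree one, strictly increasing in each argument, and not decreased by any swap. It proves safety, because then $I(RX^0,RX^1)$ never decreases. None of the three methods is complete.

**Corollary 4.3 (Limits of verification).**

(a) No computable function of an unsafe $SX\in\mathcal R$ bounds the number of swaps in its shortest leak.

(b) No first-order sentence over the reals, with an extra symbol for $SX$, characterises safety on $\mathcal R$.

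(c) Some safe $SX\in\mathcal R$ has no semialgebraic invariant.

Finally, consider the arbitrage game of [BCL22], but let the player make any number of moves. Start from the AMM $\{1:\tau_0,\ 1:\tau_1\}$ with prices $P_0=P_1=1$, and let a passive user hold all the minted tokens. Let $V(SX)\in[0,2]$ be the supremum of the player's gain, over all her initial wallets and all sequences of her transactions on this AMM.

**Corollary 4.4 (Arbitrage).** No algorithm distinguishes the functions $SX\in\mathcal R$ with $V(SX)=0$ from those with $V(SX)=2$.

## 5. From counter machines to swap rates

We first encode the counters in one number. We then turn the machine into a polynomial, which we use as a trading fee.

### 5.1. Counters

Let $\nu_\ell$ denote the $\ell$-adic valuation. An integer $n$ *represents* $(c_1,c_2)$ if $\nu_2(n)=c_1+1$ and $\nu_3(1-n)=c_2+1$. By the Chinese remainder theorem, every pair has arbitrarily large representatives.

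For $\ell\in\{2,3\}$, let $H_{\mathsf{op},\ell}(y)=y^5+(1-y)^2g_{\mathsf{op}}(y)$, where
$$g_{\mathsf{inc}}=\ell y,\qquad g_{\mathsf{dec}}=\frac y\ell+\frac{y^5}{\ell^6},\qquad g_{\mathsf{zero}}=\ell+\frac{y-1}{\ell}\Big(\frac{y^2}{\ell^2}-1\Big)^3 .$$
We associate with the six operations the polynomials
$$G_{\mathsf{op}_1}(n)=H_{\mathsf{op},2}(n),\qquad G_{\mathsf{op}_2}(n)=1-H_{\mathsf{op},3}(1-n).$$
Each is a monic integer polynomial of odd degree $d\in\{5,7,9\}$, divided by a positive integer $D$. A blocked operation produces a denominator, and later operations cannot remove it.

**Lemma 5.1 (Integrality).** Let $G$ be the polynomial of an operation.

(a) If $n$ represents $c$ and the operation takes $c$ to $c'$, then $G(n)$ represents $c'$.

(b) If $n$ represents $c$ and the operation is blocked at $c$, then $G(n)\notin\mathbb Z$.

(c) If $n\in\mathbb Q\setminus\mathbb Z$, then $G(n)\notin\mathbb Z$.

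A faulty computation also misses the integers by a margin that can be read off its final value.

**Lemma 5.2 (Gap).** There is a computable $N_0\ge2$ with the following property. Let $n$ be obtained from an integer $n_0\ge N_0$ by applying any sequence of the six polynomials. Then $n\ge n_0$, and either $n\in\mathbb Z$ or $n$ is at distance at least $1/n$ from $\mathbb Z$.

### 5.2. The fee polynomial

Think of $F(u,v)$ as the fee for moving from position $u$ to position $v$ in $[0,1]$, where a negative fee is a rebate. We design $F$ so that a trader has the following opportunity.

1. Starting from a representative $n_0$ of the input, she follows any path of the control graph for free. Her position records the control state and the value $1/n$. No guard is checked.
2. On reaching $q_f$, she receives a rebate bounded by a high power of $1/n$.
3. She may then subtract $1$ from $n$ for free, repeatedly. If she arrives exactly at $n_0$, she may restart.

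A halting run thus gives a profitable cycle. The difficulty is to show that otherwise cheating never pays, however long the path and however cheap small deviations are. In the first phase the maps acting on $1/n$ are contractions, so deviations do not accumulate. In the third phase the trader must correct an error of at least $1/n$ within $O(n)$ steps. This costs at least a fixed power of $1/n$, and we make the rebate smaller than that.

We also keep $F$ close to a fixed nonnegative fee schedule:
$$T(u,v)=\varphi(u)+\varphi(v),\qquad \varphi(u)=\max(u-\tfrac14,\,0)^2 .$$
Let $\|g\|$ be the maximum of $|g|$, $|\partial_ug|$ and $|\partial_vg|$ on $[0,1]^2$. Let $F^\pm=\max(\pm F,0)$. Indices below are taken modulo $m$.

**Theorem 5.3 (Fee polynomial).** Given $M$ and $c$, one can compute $F\in\mathbb Q[u,v]$, of degree bounded in terms of $M$ alone, such that $\|F-T\|<10^{-3}$ and:

(a) if $M$ halts on $c$, there are $u_1,\dots,u_m\in(0,\frac14)$ with $F(u_j,u_{j+1})\le0$ for all $j$, and with strict inequality for some $j$;

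(b) otherwise, for all $m\ge1$ and all points $(u_1,v_1),\dots,(u_m,v_m)$ of $[0,1]^2$,
$$10^4\sum_jF^-(u_j,v_j)\ \le\ \sum_jF^+(u_j,v_j)+\sum_j|u_{j+1}-v_j| .\tag{3}$$

Taking $v_j=u_{j+1}$ in (3) immediately gives the following.

**Corollary 5.4 (Cyclic inequalities).** It is undecidable, even for polynomials $F\in\mathbb Q[u,v]$ of a suitable bounded degree, whether $\sum_{j=1}^mF(u_j,u_{j+1})\ge0$ for all $m$ and all $u_1,\dots,u_m\in[0,1]$.

### 5.3. The swap rate

For a swap with input $x$, input reserve $r_0$ and output reserve $r_1$, let
$$\xi=\frac{x}{r_0+x},\qquad u=\frac{r_0}{r_0+r_1},\qquad v=\frac{r_0r_1}{(r_0+x)^2+r_0r_1}.$$
Here $u$ is the input token's fraction of the reserves before the swap, and $v$ is the fraction that the output token would have after a constant product swap. We call $(u,v)$ the *coordinates* of the swap. The function of Theorem 4.1 is
$$SX(x,r_0,r_1)=\frac{r_1}{r_0+x}\,\Big(1-\varepsilon\,(1-\xi)\,F(u,v)\Big).\tag{4}$$
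The trader runs the machine by swapping in alternate directions.

## 6. Conclusions

For continuous semialgebraic swap rates in the model of [BCL22], either additivity or reversibility makes safety decidable. The other three axioms together do not, even for rational functions of bounded degree. So a verifier that covers these functions must be incomplete, and no finite list of first-order axioms describes exactly the safe ones.

The result concerns the design space, and exhibits no flaw in a deployed AMM. Our instances are engineered, and they pay rebates on a small set of trades. Adding $10^{-3}$ to $F$ makes all of them safe, since no swap then decreases $r_0r_1$. The attacks use exact arithmetic and ignore execution costs. With bounded integer amounts the state space is finite, and the corresponding question is one of complexity, which we leave open.

## Appendix A. Proofs for Section 2

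**Proof of Lemma 2.4.** (a) Deposits and redeems preserve the redeem rates and the ratio of the reserves, while swaps preserve $S$. So the swaps in a sequence of transactions form a chain. If this chain has weight $\gamma$, then $\ln RX^0$ and $\ln RX^1$ change by $\frac12(\gamma\pm(t_m-t_0))$. Hence the sequence is a leak exactly under the stated condition.

It remains to realise an arbitrary chain. Let $\mathsf B$ create the AMM with ratio $e^{t_0}$. Before each swap, let a wealthy user $\mathsf A$ deposit or redeem so as to obtain the reserves that witness the next move. She can do so whenever these reserves exceed the claim of $\mathsf B$. This holds at every step if the initial deposit is small enough.

(b) Let $y(x)=x\,SX(x,r_0,r_1)$, and let $[0,x^*)$ be the maximal interval on which $y<r_1$, where possibly $x^*=\infty$. On this interval, $(r_0+x)/(r_1-y(x))$ is continuous, starts at $r_0/r_1$, and tends to infinity. So it takes every larger value. Smaller ratios are reached symmetrically.

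(c) The condition in (a) is first-order in the variables $e^{t_j}$ and $e^{\gamma_j}$. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** By reversibility, if $(t,t',\gamma)$ is a move then so is $(t',t,-\gamma)$. Assume that there is no leak with at most three swaps.

Take consecutive moves $(t,t',\gamma)$ and $(t',t'',\gamma')$. Lemma 2.4(b) gives a move $(t,t'',\gamma'')$. Going round this triangle in the two directions gives closed chains of weights $\pm(\gamma+\gamma'-\gamma'')$. Neither weight is negative, so $\gamma''=\gamma+\gamma'$.

By induction, every chain has the same endpoints and weight as a single move. A single swap is never a leak, since it either increases a reserve or changes nothing. So $SX$ is safe by Lemma 2.4(a). ∎

**Proof of Theorem 3.2.** Suppose that (2) fails at $a,r_0,r_1$. From the reserves $(ar_0,ar_1)$, swap $ax:\tau_0$ and receive $ay:\tau_1$. Rescale the reserves to $(r_0+x,r_1-y)$, then swap $y:\tau_1$ and receive $x':\tau_0$. For small $x>0$ both swaps are enabled. As $x\to0$, the ratio $x'/x$ tends to $X(ar_0,ar_1)X(r_1,r_0)>1$. So for small $x$ this sequence restores $RX^1$ and decreases $RX^0$.

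Conversely, assume (2). Consider an enabled swap with input $\bar x>0$, and let $y(x)=x\,SX(x,r_0,r_1)$. If $y(x)=r_1$ for some $x<\bar x$, then (1) would give $y(\bar x)\ge r_1$. So $y<r_1$ on $[0,\bar x]$. By (1), $y$ has the continuous right derivative $X(\rho_0,\rho_1)$, where $(\rho_0,\rho_1)=(r_0+x,\ r_1-y(x))$. Hence $y$ is $C^1$.

Put $\beta=X(\rho_0,\rho_1)\rho_0/\rho_1\ge0$. Along this curve, the logarithmic ratio $t$ satisfies
$$|dt|=(1+\beta)\,\frac{dx}{\rho_0},\qquad d\ln(\rho_0\rho_1)=(1-\beta)\,\frac{dx}{\rho_0}.$$
So the weight of the move is $\int g\,|dt|$, where $g=(1-\beta)/(1+\beta)>-1$.

If two swaps cross the same level $t$ in opposite directions, then (2) gives $\beta\beta'\le1$ at that level. Therefore
$$g+g'=\frac{2(1-\beta\beta')}{(1+\beta)(1+\beta')}\ge0 .$$
In a chain, the crossings of each level $t\notin\{t_0,\dots,t_m\}$ can be grouped into opposite pairs. One crossing is left over if $t$ lies between $t_0$ and $t_m$, and none otherwise. Integrating over $t$, the weight is nonnegative if $t_m=t_0$, and greater than $-|t_m-t_0|$ otherwise. So $SX$ is safe by Lemma 2.4(a). ∎

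## Appendix C. Proofs for Section 4

These proofs use Theorem 5.3, which is proved independently in Appendix D.

**Proof of Theorem 4.1.** Define $SX$ by (4). It is a homogeneous rational function without poles in its domain, and its degree is bounded in terms of that of $F$. Since $\|T\|\le\frac32$, we have $\|F\|\le2$. This gives nonnegativity and the factor $1\pm2\varepsilon$.

*Basic estimates.* After a swap, the input reserve is $r_0/(1-\xi)$ and the output reserve is $(1-\xi)\,r_1\,\mu$, where
$$\mu=1+\varepsilon\,\xi\,F(u,v)>0 .$$
So $SX$ is output-bounded, and the move has weight $\ln\mu$. From the definitions,
$$\frac v{1-v}=(1-\xi)^2\,\frac{1-u}u .\tag{5}$$
This gives $(1-\xi)^2(1-u)\le v\le1-u$, and so
$$0\le1-u-v\le2\xi .\tag{6}$$

A fraction $w\in(0,1)$ is a $\frac14$-Lipschitz function of its log-odds $\ln\frac w{1-w}$. Let $v'$ be the actual fraction of the output token after the swap. Its odds are $\mu$ times those of $v$, so
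$$|v'-v|\le\tfrac14|\ln\mu|\le\tfrac12\varepsilon\xi\,|F(u,v)|\le\varepsilon\xi .\tag{7}$$

*Strict monotonicity.* The log-odds of $u$ are $\ln r_0-\ln r_1$, and those of $v$ are $\ln r_0+\ln r_1-2\ln(r_0+x)$. So $|\partial_xv|\le1/(2(r_0+x))$, and $|\partial_{r_i}u|,|\partial_{r_i}v|\le1/(4r_i)$. The partial derivatives of $\xi$ are at most $1/(r_0+x)$ in absolute value. For $\psi=(1-\xi)F(u,v)$, we obtain
$$|\partial_x\psi|,\ |\partial_{r_0}\psi|\le\frac3{r_0+x},\qquad|\partial_{r_1}\psi|\le\frac1{r_1}.$$
Each partial derivative of $\ln(1-\varepsilon\psi)$ is therefore, in absolute value, at most $6\varepsilon<1$ times the corresponding one of $\ln r_1-\ln(r_0+x)$. So the partial derivatives of $SX$ have the same strict signs as those of the constant product.

*Splitting.* Compare two swaps $x,x'>0$ in the same direction with the single swap $x+x'$. Denote their parameters by $\xi,\xi',\xi''$ and $\mu,\mu',\mu''$. Then $\xi''=\xi+\xi'-\xi\xi'$. The final input reserves agree, so we must show that $\mu\mu'>\mu''$.

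Let $(u,w)$ be the coordinates of the first swap, and $(u,v)$ those of the single swap. If $\mu$ were $1$, the second swap would have coordinates $(1-w,v)$. By (6), we have $0\le1-w-u\le2\xi$ and $0\le w-v\le2\xi'$. The factor $\mu$ changes the log-odds of each coordinate of the second swap by $|\ln\mu|$. So it changes each coordinate by at most $\varepsilon\xi$, and the value of $F$ by at most $4\varepsilon\xi$. Bounding the quadratic term of $\mu\mu'$ by $4\varepsilon^2\xi\xi'$, we get
$$(\mu\mu'-\mu'')/\varepsilon\ \ge\ \mathcal D(F)-8\varepsilon\xi\xi',$$
where $\mathcal D$ is the linear functional
$$\mathcal D(g)=\xi\big(g(u,w)-g(u,v)\big)+\xi'\big(g(1-w,v)-g(u,v)\big)+\xi\xi'\,g(u,v).$$
We have $|\mathcal D(F-T)|\le5\cdot10^{-3}\xi\xi'$. For $g=T$, both differences are nonnegative, because $\varphi$ is nondecreasing. Replacing their coefficients by $\xi\xi'$ gives
$$\mathcal D(T)\ \ge\ \xi\xi'\big(\varphi(w)+\varphi(1-w)\big)\ \ge\ \xi\xi'/16 .$$
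Since $\frac1{16}>13\cdot10^{-3}$, this completes the proof of (a).

*Item (b).* The *position* of the AMM is $\min(r_0,r_1)/(r_0+r_1)$. It is a $\frac14$-Lipschitz function of $\ln(r_0/r_1)$. Call a swap *large* if $u,v\le\frac13$, and *ordinary* otherwise.

- A large swap has $\xi\ge\frac12$, by (5). It starts at position $u$ and, by (7), ends within $\varepsilon|F(u,v)|$ of position $v$.
- An ordinary swap has $F(u,v)\ge\frac1{144}-10^{-3}\ge\frac1{200}$. By (6) and (7), it changes the position by at most $3\xi$.

Consider a chain of weight $\gamma<0$. Let $\Sigma^\pm$ be the sum of $F^\pm$ over its large swaps, and let $\Xi$ be the sum of $\xi$ over its ordinary swaps. Since $\ln\mu\ge\varepsilon\xi(F^+/2-2F^-)$,
$$\gamma/\varepsilon\ \ge\ \Sigma^+/4+\Xi/400-2\Sigma^- .\tag{8}$$
Hence $\Sigma^->0$, $\Sigma^+<8\Sigma^-$ and $\Xi<800\,\Sigma^-$.

Let $J$ be the distance between the initial and the final position. Apply (3) to the coordinates of the large swaps, in their order. The two observations above bound the last sum in (3), and give
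$$10^4\,\Sigma^-\ \le\ \Sigma^++\varepsilon(\Sigma^++\Sigma^-)+3\Xi+J\ \le\ 2409\,\Sigma^-+J .$$
So $J>7500\,\Sigma^-$. We show that this is impossible in both cases of the statement.

If the chain comes from a leak, then Lemma 2.4(a) and (8) give $J\le-\gamma/4\le\varepsilon\Sigma^-/2$.

If the chain starts with $r_0=r_1$, then ordinary swaps bring the position from $\frac12$ to at most $\frac13$ before the first large swap. So $3\Xi\ge\frac16$, and $J\le\frac12\le9\Xi<7200\,\Sigma^-$. Thus every such chain has $\gamma\ge0$. This proves (b), since $RX^0\cdot RX^1$ is multiplied by $e^\gamma$.

*Item (c).* Let $u_1,\dots,u_m$ be as in Theorem 5.3(a). We show that one swap with $\mu\le1$ leads from position $u_j$ to position $u_{j+1}$. Pay in the scarcer token, so that $u=u_j$. By (5), the choice of $x$ lets $v$ take any value in $(0,\frac13]$.

If $F(u_j,u_{j+1})=0$, choose $v=u_{j+1}$. Then $\mu=1$ and $v'=u_{j+1}$.

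If $F(u_j,u_{j+1})<0$, let $v^*$ be the least zero of $F(u_j,\cdot)$ above $u_{j+1}$. It exists and is below $\frac13$, because $F(u_j,\frac13)>0$. The fraction $v'$ depends continuously on $v$. It is smaller than $u_{j+1}$ at $v=u_{j+1}$, and equals $v^*$ at $v=v^*$. So some $v$ strictly between them gives $v'=u_{j+1}$, and there $\mu<1$.

By Lemma 2.4(b), the trader can reach position $u_1$. She then repeats this cycle. By homogeneity, each repetition multiplies $r_0r_1$ by the same factor, which is smaller than $1$. Only finitely many positions are visited, so both reserves stay bounded and tend to zero. At any time, her net outlay in each token is at most the current reserve of that token. So one finite wallet suffices. ∎

**Proof of Theorem 4.2.** Safety is in $\Pi^0_1$ by Lemma 2.4(c), and it is $\Pi^0_1$-hard on $\mathcal R$ by Theorem 4.1. A set of axioms containing neither additivity nor reversibility is satisfied by every function in $\mathcal R$. For the other sets, Theorems 3.1 and 3.2 reduce safety to the absence of leaks with at most three swaps, which is decidable by Lemma 2.4(c). ∎

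**Proof of Corollary 4.3.** If any item failed, safety would be decidable on $\mathcal R$. For (a), we would apply Lemma 2.4(c) up to the bound. For (b), we would substitute the formula for $SX$ in the sentence and apply Tarski's theorem. For (c), we would search in parallel for a leak and for a formula defining an invariant; each candidate formula can be checked by Tarski's theorem. ∎

**Proof of Corollary 4.4.** The player's gain equals the loss of the passive user. In case (b) of Theorem 4.1, the price of the minted token satisfies $RX^0+RX^1\ge2\sqrt{RX^0RX^1}$, and the right-hand side is at least the initial price. So $V=0$. In case (c), the player can take all but an arbitrarily small part of the reserves, so $V=2$. ∎

## Appendix D. Proofs for Section 5

**Proof of Lemma 5.1.** For (a) and (b), let $(y,\ell,\ell')$ be $(n,2,3)$ for an operation on the first counter, and $(1-n,3,2)$ for one on the second. Put $w=\nu_\ell(y)\ge1$, so that the counter has value $w-1$. Note that $1-y$ is divisible by $\ell'$ and prime to $\ell$. We compute $\nu_\ell(g_{\mathsf{op}}(y))$.

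- For $\mathsf{inc}$, it is $w+1$.
- For $\mathsf{dec}$, the two summands have valuations $w-1$ and $5w-6$. So it is $-1$ if $w=1$, and $w-1$ if $w\ge2$.
- For $\mathsf{zero}$ with $w=1$, we have $(y/\ell)^2\equiv1\pmod\ell$. The second summand then has valuation at least $2$, so the result is $1$. With $w\ge2$, the second summand has valuation $-1$, and so does the sum.

In every case this valuation is smaller than $5w$, so it equals $\nu_\ell(H_{\mathsf{op},\ell}(y))$. Since $H_{\mathsf{op},\ell}(y)\in\mathbb Z[1/\ell]$, the result is an integer exactly when the operation is enabled. In that case the counter is updated correctly, and
$$1-H_{\mathsf{op},\ell}(y)=(1-y)\big(1+y+y^2+y^3+y^4-(1-y)g_{\mathsf{op}}(y)\big).$$
The last factor is congruent to $5$ modulo $\ell'$. So it is prime to $\ell'$, and the other counter is unchanged.

For (c), if $G(n)$ is an integer, then $n$ is a rational root of a monic integer polynomial. So $n$ is an integer. ∎

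**Proof of Lemma 5.2.** Choose $N_0$ so that, for each of the six polynomials, $N_0\ge2D^2$ and $G(n)\ge n^d/(2D)$ for all real $n\ge N_0$. Write $\operatorname{den}(n)$ for the reduced denominator of $n$. Then $\operatorname{den}(G(n))\le D\operatorname{den}(n)^d$. If $\rho=n/\operatorname{den}(n)\ge N_0$, it follows that
$$\frac{G(n)}{\operatorname{den}(G(n))}\ \ge\ \frac{\rho^d}{2D^2}\ \ge\ \rho .$$
By induction, $n\ge n_0\operatorname{den}(n)$. A non-integer $n$ is at distance at least $1/\operatorname{den}(n)\ge1/n$ from $\mathbb Z$. ∎

**Proof of Theorem 5.3.** By adding a new final state, reached through an increment, we may assume that $q_f\ne q_0$, that no transition leaves $q_f$, and that exactly one enters it.

*Step 1: a graph of maps.* In the variable $z=1/n$, the six operations become
$$f_{\mathsf{op}}(z)=\frac1{G_{\mathsf{op}}(1/z)}=\frac{Dz^d}{1+a_1z+\dots+a_dz^d}$$
for suitable integers $a_i$. Subtracting $1$ becomes $f_\downarrow(z)=z/(1-z)$. Fix a rational $0<\kappa\le\frac14$ such that, on $[-\kappa,\kappa]$, all these denominators are positive and each $f_{\mathsf{op}}$ is $\frac12$-Lipschitz. Since $d$ is odd, each of these maps preserves the sign of $z$ on this interval. Each also satisfies $|f(z)|\le2|z|$ there.

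Consider the directed graph with two nodes $q,\bar q$ for each control state $q$, and with the following edges:

- a *copy* edge $q\to\bar q$ for each $q$, labelled by the identity;
- a *machine* edge $\bar q\to q'$, labelled $f_{\mathsf{op}}$, for each transition $(q,\mathsf{op},q')$;
- a *countdown* edge $\bar q_f\to q_f$, labelled $f_\downarrow$;
- an unlabelled *restart* edge $q_f\to q_0$.

Let $s$ be the number of edges, and let $\sharp$ be the machine edge that enters $q_f$.

*Step 2: one equation per edge.* Choose rationals $h>0$ and $p_a$, one for each node $a$, such that the intervals $I_a=[p_a-h,\,p_a+h]$ lie in $(0,\frac14)$ and are more than $h$ apart. Let $W_a(u)=\kappa(u-p_a)^2$. On $[0,1]$, this function is $1$-Lipschitz and takes values in $[0,\kappa]$.

Let $0\le\theta<\kappa h^2/2$ be a parameter. For an edge $e:a\to b$ with label $f$, and for the restart edge, define on $[0,1]^2$
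$$E_e(u,v)=\big(W_b(v)-f(\theta-W_a(u))\big)^2,\qquad E_{\mathrm{restart}}(u,v)=(W_{q_f}(u)-\theta)^2+(W_{q_0}(v)-\theta)^2 .$$
For every edge $e:a\to b$, all zeros of $E_e$ lie in the interior of $I_a\times I_b$. This is clear for the restart edge. For a labelled edge, a zero satisfies $f(\theta-W_a(u))=W_b(v)\ge0$. So $W_a(u)\le\theta$ and $W_b(v)\le2\theta<\kappa h^2$.

*Step 3: the polynomial.* Let $\Lambda$ be the product, over the labelled edges, of the squared denominators of $f$ evaluated at $\theta-W_a(u)$. Then $\Lambda>0$ on the square, and $Q_\theta=\Lambda\prod_eE_e$ is a polynomial in $\theta,u,v$.

The zeros of $Q_0$ in the square lie in the open set $(0,\frac14)^2$, where $T$ vanishes. So $T/Q_0$, extended by zero, is a nonnegative $C^1$ function on the square. Polynomials are dense in the $C^1$ norm. Hence there is $\Omega\in\mathbb Q[u,v]$, positive on the square, with $\|\Omega Q_0-T\|<10^{-3}$. So far, nothing depends on the input $c$.

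Now choose a representative $n_0\ge N_0$ of $c$, so large that $\theta=1/n_0$ satisfies $\theta<\kappa h^2/2$ and $\|\Omega Q_\theta-T\|<10^{-3}$. Fix this $\theta$, and let $C=\Omega\Lambda\prod_{e\ne\sharp}E_e$. By compactness, there are positive rationals $\delta_0\le\min(h,10^{-3})$, $\omega\le1$ and $K$ such that, on the square, $\Omega\Lambda\ge2\omega$, $C\le K$, and
$$E_e(u,v)\le\delta_0^2\ \implies\ (u,v)\in I_a\times I_b\qquad\text{for every edge }e:a\to b .\tag{9}$$
We define
$$F(u,v)=C(u,v)\,\big(E_\sharp(u,v)-\eta\,W_{q_f}(v)^{8s}\big),$$
where the rational $\eta>0$ is small enough that
$$\|F-T\|<10^{-3},\qquad2\eta\le\delta_0^2,\qquad2\cdot10^4K\eta\le\omega\,\delta_0^{2s}.\tag{10}$$

This is a polynomial, and its degree is bounded in terms of $M$. Each choice above is of finitely many rationals, subject to conditions that are satisfiable and, by Tarski's theorem, decidable. So $F$ can be computed by exhaustive search.

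*Step 4: item (a).* By Lemmas 5.1 and 5.2, a halting run gives a sequence of integers, all at least $n_0$, that ends in state $q_f$. Extend it by subtracting $1$ until the value is $n_0$, and then restart. This describes a closed walk in the graph that uses $\sharp$ once.

When the walk is at $q$ or at $\bar q$ with value $n$, take respectively the point
$$p_q+\sqrt{1/(\kappa n)}\qquad\text{or}\qquad p_{\bar q}+\sqrt{(\theta-1/n)/\kappa}.$$
Each pair of consecutive points is a zero of the corresponding $E_e$. So $F=0$ at every step with $e\ne\sharp$. At the step $\sharp$ we have $C>0$, because no other edge has the same endpoints. There $F=-C\eta\,n^{-8s}<0$.

*Step 5: reducing item (b) to one rebate.* From now on, assume that $M$ does not halt on $c$. Call a point $(u,v)$ a *claim* if $E_\sharp(u,v)<2\eta W_{q_f}(v)^{8s}$. At any other point,
$$F\ \ge\ \tfrac12CE_\sharp\ \ge\ \omega\,(\min_eE_e)^s\ \ge\ 0.\tag{11}$$
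If the sequence in (3) contains no claim, there is nothing to prove. Otherwise, extend it periodically. The claims cut it into *stretches*. Each stretch consists of the non-claim points and the *jumps* $|u_{j+1}-v_j|$ between two consecutive claims.

Fix a claim $(u,v)$, and let $z=W_{q_f}(v)>0$ and $\delta=\delta_0z^4$. We will prove:

$(*)$ One of the two stretches adjacent to this claim contains a jump larger than $\delta$, or a point with $\min_eE_e>\delta^2$.

Given $(*)$ and (11), these two stretches contribute to the right-hand side of (3) at least
$$\omega\delta^{2s}=\omega\,\delta_0^{2s}z^{8s}\ \ge\ 2\cdot10^4K\eta z^{8s}\ \ge\ 2\cdot10^4F^-(u,v).$$
Summing over the claims in one period counts each stretch twice, and gives (3).

*Step 6: following a walk.* Suppose that $(*)$ fails. Assign to each point of the two stretches an edge $e$ with $E_e\le\delta^2$. Assign $\sharp$ to our claim and to its two neighbouring claims. By (10), $E_\sharp\le\delta^2$ at our claim, and $E_\sharp\le\delta_0^2$ at its neighbours. All the jumps are at most $h$, so by (9) the assigned edges form a walk.

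The edge $\sharp$ enters the set $\{q_f,\bar q_f\}$ from outside, and only the restart edge leaves this set. So the walk contains a restart before our claim and another after it. We take the nearest one on each side. Between them, the walk consists of *rounds*, each made of a copy edge followed by one more edge. The rounds up to our claim follow a path of $M$ from $q_0$ to $q_f$. The later rounds are countdowns.

When a point with second coordinate $v_j$ brings the walk to an unbarred node $q$, call $W_q(v_j)$ the *register*. Consider a round that starts at $q$ with register $z_{\rm old}$, has points $(u',v')$ and $(u'',v'')$, and ends with label $f$. Put $\tilde z=\theta-W_{\bar q}(u'')\in[-\kappa,\theta]$. The two jumps and the copy edge each contribute an error of at most $\delta$. So the new register $z_{\rm new}$ satisfies
$$|\tilde z-z_{\rm old}|\le3\delta,\qquad|z_{\rm new}-f(\tilde z)|\le\delta .\tag{12}$$

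*Step 7: the machine rounds.* After the first restart, the register is within $\delta$ of $1/n_0$. Compare it with the exact values obtained by applying the maps $f_{\mathsf{op}}$ of the path. These lie in $(0,\theta]$ by Lemma 5.2. By (12), an error of at most $5\delta$ before a round gives an error of at most $(5\delta+3\delta)/2+\delta=5\delta$ after it. Hence
$$|z-1/n|\le5\delta,$$
where $n$ results from applying the polynomials of the path to $n_0$.

Since $M$ does not halt on $c$, some operation of the path is blocked. By Lemmas 5.1 and 5.2, we have $n\ge n_0\ge2$, and $n$ is at distance at least $1/n$ from $\mathbb Z$.

Moreover $5\delta\le z/10$, so $z\le10/(9n)$ and $\delta\le1/(500n^4)$. Let $\zeta=40n^2\delta$. Then $\zeta\le1/(10n^2)$.

*Step 8: the countdown.* We use the following estimate. If $0<y\le2n$ and $|w-1/y|\le k\delta$ with $k\le5$, then $w\ge1/(2y)>0$, and therefore
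$$|1/w-y|\ \le\ 2y^2k\delta\ \le\ 8kn^2\delta .\tag{13}$$

Let $y_i$ be the reciprocal of the register after $i$ countdown rounds. By (13), $|y_0-n|\le\zeta$. Suppose that $0<y_i\le2n$ and that another round follows. By (12) and (13), $\tilde y=1/\tilde z$ is positive and within $24n^2\delta$ of $y_i$. Since $\tilde z\le\theta$, we have $\tilde y\ge n_0\ge2$, and so $0<\tilde y-1\le2n$. As $f_\downarrow(\tilde z)=1/(\tilde y-1)$, a second use of (12) and (13) shows that $y_{i+1}$ is positive and within $8n^2\delta$ of $\tilde y-1$. Thus
$$|y_{i+1}-(y_i-1)|\le\zeta,\qquad0<y_{i+1}\le2n .$$

Each round lowers $y_i$ by at least $1-\zeta$, so the number $L$ of countdown rounds is at most $2n$. At the second restart we have $|\theta-1/y_L|\le2\delta$, so $|n_0-y_L|\le\zeta$ by (13). Adding up,
$$|n-(n_0+L)|\ \le\ (L+2)\,\zeta\ \le\ \frac{3n}{10n^2}\ <\ \frac1n .$$
Since $n_0+L$ is an integer, this contradicts Step 7. So $(*)$ holds, and item (b) follows. ∎
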